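# How Coarse Can a Graph Be? A Staircase Law for Resolvent Coarse-Graining

Claude

*Autonomous unpublished manuscript*

## Abstract

A resolvent-based graph neural network can be moved from a graph to a coarse-grained version of it whenever the two Laplacian resolvents are close. We ask how many super-nodes this takes. Accuracy $1/(1+\lambda)$ requires one super-node for each eigenvalue below $\lambda$, but this count gives no upper bound. We show that counting eigenvalues up to a higher threshold does, and that the bound improves in discrete steps. Among all weighted graphs with at most $N$ eigenvalues below $\Lambda$, where $j\lambda<\Lambda<(j+1)\lambda$ for an integer $j\ge1$, the worst-case number of super-nodes is
$$\exp\big(\Theta(N^{1/j})\big).$$
No assumption on size, degrees, weights or cluster structure is made. The worst case is polynomial in $N$ exactly when $\Lambda$ grows at least like $\log N$. As consequences, we characterize the graph families that can be compressed to bounded size for all Type-I ResolvNets simultaneously, and we obtain a sharp, subexponential regularity lemma in operator norm for graphs of low threshold rank.

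## 1 Introduction

The same object can often be modelled by graphs of very different sizes. Koke et al. (2023) introduced ResolvNet to treat such graphs consistently. Its filters are polynomials in the resolvent of the Laplacian. Its outputs on a graph $G$ and on a coarse-grained graph $\underline G$ differ by at most a multiple of the distance between the two resolvents.

In that work, $\underline G$ arises by collapsing given, strongly connected clusters. The resolvent distance is meaningful without such clusters, however. It therefore assigns an effective size to every graph: the smallest number of super-nodes from which its resolvent can be recovered to a given accuracy.

One might expect this size to be roughly the number of small eigenvalues, as in low-rank approximation. But a coarse graph can only represent signals that are constant on super-nodes. It has to quantize the low-frequency eigenvectors jointly, which can be exponentially more expensive than storing a basis. We find that the spectrum still controls this cost, through eigenvalues up to *integer multiples* of the frequency to be resolved. The reason is that if slowly varying signals are hard to quantize, then their $j$-fold products yield many further slowly varying signals.

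**Contributions:** We introduce the coarse-graining number of a graph. For every non-integer ratio $\Lambda/\lambda$ we determine its worst-case value, up to a constant factor in the exponent, and we locate the transition to polynomial size. The resulting coarse graphs have non-negative weights and depend on neither the network nor its input. The same method gives a regularity lemma for random walk matrices. All proofs are in the appendices.

## 2 Coarse-Grainings and Their Size

### 2.1 Coarse-Grainings

A graph $G$ consists of a finite node set $\mathcal G$, node weights $\mu_x>0$ and symmetric edge weights $W_{xy}\ge0$. Its Laplacian and resolvent are
$$(\Delta f)(x)=\frac1{\mu_x}\sum_yW_{xy}\big(f(x)-f(y)\big),\qquad R=(\Delta+I)^{-1}.$$
Resolvents at other negative spectral parameters reduce to this one by rescaling $W$. All norms refer to $\langle f,g\rangle=\sum_x\mu_xf(x)g(x)$. We regard a feature matrix as a map $X:\mathcal G\to\mathbb R^F$, with $\|X\|^2=\sum_x\mu_x|X(x)|^2$, on which operators act column by column.

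A partition of $\mathcal G$ turns each cell $B$ into a super-node of weight $\mu(B)=\sum_{x\in B}\mu_x$. The operator $J^\downarrow$ takes weighted averages over cells. Its adjoint $J^\uparrow$ copies the value at a super-node to the nodes of its cell. Thus $J^\downarrow J^\uparrow=I$, and $P=J^\uparrow J^\downarrow$ is the orthogonal projection onto signals that are constant on cells.

Two examples, verified in Appendix A, show what to expect.

**Example I. Paths:** Take the path on $n\ge2$ nodes with node weights $1/n$ and edge weights $n$. It has at most $1+\sqrt\Lambda/2$ eigenvalues below $\Lambda$, for every $n$. Suppose coarse edge weights are formed by summing the original ones, as is appropriate for strongly connected clusters. Then every partition into $m$ cells has resolvent error at least $1/11-m/n$. This effect is familiar from aggregation-based multigrid (Braess, 1995). To compress general graphs, we must be free to choose the coarse edge weights.

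**Example II. Cubes:** Weight the cube $\{\pm1\}^n$ so that its eigenvalues are $k\beta$, with multiplicities $\binom nk$. If $\beta<\lambda<2\beta$, only $n+1$ eigenvalues lie below $\lambda$. Nevertheless, accuracy $1/(1+\lambda)$ requires $e^{\Omega(n)}$ super-nodes, whatever their edge weights. There are about $n^j/j!$ eigenvalues below $(j+1)\beta$.

**Definition 2.1.** A *coarse-graining* $\underline G$ of $G$ is a graph whose nodes are the cells of a partition of $\mathcal G$, with node weights $\mu(B)$ and arbitrary symmetric non-negative edge weights. Writing $\underline R$ for its resolvent, we set
$$d(G,\underline G)=\|R-J^\uparrow\underline RJ^\downarrow\|.$$

This is the distance that appears in the stability theorems of Koke et al. (2023).

### 2.2 The Coarse-Graining Number

**Definition 2.2.** For $\lambda>0$, the *coarse-graining number* $m_G(\lambda)$ is the smallest number of nodes of a coarse-graining with $d(G,\underline G)\le1/(1+\lambda)$. Let $N_G(\Lambda)$ count the eigenvalues of $\Delta$ in $[0,\Lambda)$ with multiplicity, and put
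$$\mathfrak m(N,\Lambda,\lambda)=\sup\{m_G(\lambda):N_G(\Lambda)\le N\}.$$

If there are fewer than $N_G(\lambda)$ super-nodes, some non-zero combination $f$ of eigenvectors with eigenvalues below $\lambda$ has $J^\downarrow f=0$. Since $\|Rf\|>\|f\|/(1+\lambda)$, we obtain
$$m_G(\lambda)\ge N_G(\lambda).\tag{1}$$

Earlier work approaches upper bounds from several sides. Resolvent and heat kernel convergence are known when the weights inside prescribed clusters diverge (Koke et al., 2023; Koke, 2026; Koke et al., 2026). Guarantees for spectral coarsening (Loukas, 2019; Joly & Keriven, 2024) and for Markov state models (Sarich et al., 2010) are expressed through how well a partition captures the leading eigenvectors. Our question is how many cells such a partition needs.

The closest results on that question are the following two. Kwok et al. (2013) approximate a *single* signal of low energy by a step function with $O(N)$ values, provided the $N$-th eigenvalue is large. Intersecting these partitions over an eigenbasis gives $\exp(O(N\log N))$ cells, and controls the basis vectors only individually. Oveis Gharan & Trevisan (2012) prove a regularity lemma in cut norm, whose induced partition has size exponential in the threshold rank. We are not aware of an earlier subexponential bound for general graphs in operator norm.

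## 3 The Staircase Law

### 3.1 The Number of Super-Nodes

Our main result shows that cubes are the worst case, up to constants in the exponent.

**Theorem 3.1.** Let $\lambda,\Lambda>0$ and let $j\ge1$ be an integer. There are constants $c,C>0$, depending only on $j,\lambda,\Lambda$, such that for all $N\ge2$:

* **(a)** If $\Lambda>j\lambda$, then $\log\mathfrak m(N,\Lambda,\lambda)\le CN^{1/j}$.
* **(b)** If $\Lambda<(j+1)\lambda$, then $\log\mathfrak m(N,\Lambda,\lambda)\ge c\,(N^{1/j}-2)$.
* **(c)** If $\Lambda\le\lambda$, then $\mathfrak m(N,\Lambda,\lambda)=\infty$.

| $\Lambda/\lambda$ | $(0,1]$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $\cdots$ |
|---|---|---|---|---|---|
| $\log\mathfrak m$ | $\infty$ | $\Theta(N)$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/3})$ | $\cdots$ |

Part (a) is also a lower bound on the eigenvalue count. A graph that needs $m$ super-nodes at frequency $\lambda$ has $\Omega((\log m)^j)$ eigenvalues below any fixed $\Lambda>j\lambda$.

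If the threshold grows with $N$, the number of super-nodes eventually becomes polynomial.

**Theorem 3.2.** Fix $\lambda>0$ and a sequence $\Lambda_N>0$. Then $\mathfrak m(N,\Lambda_N,\lambda)\le N^{C}$ holds for some $C$ and all large $N$ if and only if
$$\liminf_{N\to\infty}\Lambda_N/\log N>0.$$

### 3.2 Constructing the Coarse Graph

Let $E_\lambda$ be the span of the eigenvectors of $\Delta$ with eigenvalues at most $\lambda$.

**The partition:** The main task is to find one partition that captures all of $E_\lambda$.

**Theorem 3.3.** Let $\Lambda>j\lambda>0$ and $0<\eta\le1$. Every graph with $N_G(\Lambda)\le N$ has a partition into at most $\exp(CN^{1/j})$ cells, with $C=C(j,\lambda,\Lambda,\eta)$, such that
$$\|f-Pf\|\le\eta\|f\|\qquad\text{for all }f\in E_\lambda.\tag{2}$$

The proof in Appendix B has four steps.

1. We lift a feature matrix to a normalized $j$-th tensor power. This multiplies its energy by little more than $j$, so a fixed fraction of the lift lies in an $N$-dimensional space.
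2. Unit vectors whose tensor powers correlate with such a space cluster in $\exp(O(N^{1/j}))$ spherical caps. These caps give a partition that captures a small, fixed fraction of the feature matrix.
3. A polynomial in the resolvent amplifies this fraction to nearly one.
4. A rounding argument produces a single partition for all signals.

Step 2 is related to a theorem of Diakonikolas & Kane (2020). They cover the approximate zero set of a codimension-$N$ space of degree-$j$ forms by $\exp(O_j(N^{1/j}\log N))$ small balls. Their tensors are very close to an $N$-dimensional space. Ours have only a small correlation with it, and handling this regime is what places the steps of the staircase at the integers.

**The edge weights:** To avoid the effect in Example I, we connect distinct cells by
$$\underline W_{BB'}=\frac1\eta\big\langle\mathbf 1_B,(I+\eta\Delta)^{-1}\mathbf 1_{B'}\big\rangle.\tag{3}$$
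These weights are symmetric and non-negative, since $(I+\eta\Delta)^{-1}$ is a self-adjoint stochastic matrix.

**Lemma 3.4.** If a partition satisfies (2) with $0<\eta\le1$, then the weights (3) give $d(G,\underline G)\le\frac1{1+\lambda}+3\eta$.

## 4 Compression and Regularity Guarantees

**Network Level:** A Type-I ResolvNet $\Phi$ has layers
$$X^\ell=\mathrm{ReLU}\Big(\sum_{k\ge1}R^kX^{\ell-1}\Theta_k^\ell+\mathbf 1b^\ell\Big),$$
with finitely many weight matrices $\Theta^\ell_k$ and bias rows $b^\ell$. Let $\underline\Phi$ be the same network run on $\underline G$. The stability argument of Koke et al. (2023) applies to every coarse-graining in our sense, and yields the following.

**Corollary 4.1.** Let $\Lambda>j\lambda$ and $N_G(\Lambda)\le N$. There is a coarse-graining with at most $\exp(CN^{1/j})$ nodes, $C=C(j,\lambda,\Lambda)$, such that for every Type-I ResolvNet and every input,
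$$\|\Phi(X)-J^\uparrow\underline\Phi(J^\downarrow X)\|\le\frac{C_\Phi}{1+\lambda}\Big(\|X\|+\sqrt{\mu(\mathcal G)}\Big).$$
Here $C_\Phi$ depends only on the network parameters.

Conversely, consider the layer $f\mapsto(\mathrm{ReLU}(Rf),\mathrm{ReLU}(-Rf))$, read out as the difference of its two channels. It computes $Rf$, so its worst transfer error on unit inputs is exactly $d(G,\underline G)$. The lower bounds of Section 3 therefore already apply to this one network.

**Families of Graphs:** Combining (1) with Theorem 3.1(a) gives a purely spectral criterion for compressibility.

**Corollary 4.2.** A family of graphs satisfies $\sup_Gm_G(\lambda)<\infty$ for every $\lambda$ if and only if it satisfies $\sup_GN_G(\Lambda)<\infty$ for every $\Lambda$.

**Random Walks:** Now let $\mu_x=\sum_yW_{xy}>0$ and let $A_{xy}=W_{xy}/\mu_x$ be the random walk matrix. Multiples of a frequency are then replaced by powers of an eigenvalue.

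**Theorem 4.3.** Let $j$ be $1$ or a positive even integer, let $0<\varepsilon<1$, and let $0<\delta<\varepsilon^j$. If $A$ has at most $N$ eigenvalues outside $[-\delta,\delta]$, then there is a partition into at most $\exp(CN^{1/j})$ cells, $C=C(j,\varepsilon,\delta)$, with
$$\|A-PA\|\le\varepsilon,\qquad\text{and hence}\qquad\|A-PAP\|\le2\varepsilon.$$
If $\delta>\varepsilon^{j+1}$, the first inequality can require $\exp(\Omega(N^{1/j}))$ cells.

Here $PAP$ is the lift of the random walk on the usual quotient graph. For $j=1$ and fixed $\varepsilon$, the exponential size bound of Oveis Gharan & Trevisan (2012) thus holds even in operator norm. For even $j$ it becomes subexponential, at the price of counting eigenvalues down to a lower threshold. Their result is algorithmic and has explicit polynomial dependence on $1/\varepsilon$ in the exponent, neither of which we claim.

## 5 Conclusion

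The number of super-nodes needed to reproduce a resolvent is controlled by the spectrum alone. Its worst-case exponent drops each time the spectral threshold passes an integer multiple of the resolved frequency, and cubes attain every step.

At the integer ratios $\Lambda/\lambda=j\ge2$, our results only place $\log\mathfrak m$ between the orders $N^{1/j}$ and $N^{1/(j-1)}$. Our constants are large and deteriorate near these ratios. The exponent at the jumps, and constructions with practical constants, remain open.

## Appendix A: Examples and Lower Bounds

### A.1 Paths

The eigenvalues in Example I are $4n^2\sin^2(\pi k/(2n))\ge4k^2$ for $0\le k<n$, which gives the stated count. The eigenvalue with $k=1$ is at most $\pi^2$. Its unit eigenvector $\varphi$ therefore has mean zero and $\langle\varphi,R\varphi\rangle\ge1/11$.

A coarse graph with $m$ nodes and summed weights is connected, has total node weight one, and has edge weights at least $n$. A unit signal $v$ of mean zero on it satisfies $\max v-\min v\ge1$. Cauchy–Schwarz along a simple path between the extremal nodes gives $1\le(m/n)\langle v,\underline\Delta v\rangle$. Thus $\underline R$ has norm at most $m/n$ on signals of mean zero. Testing with $\varphi$ gives $d(G,\underline G)\ge1/11-m/n$.

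### A.2 Cubes

Give each node of $\{\pm1\}^n$ weight $2^{-n}$, and write $\chi_i(x)=x_i$. We use the standard level-one inequality in the following form.

**Lemma A.1.** Every partition of the cube into $m$ cells satisfies $\sum_i\|P\chi_i\|^2\le2\log m$.

*Proof.* Let $a_B\in\mathbb R^n$ be the mean of the cell $B$. By Jensen's inequality,
$$e^{|a_B|^2}\le\mathbb E[e^{a_B\cdot x}\mid x\in B]\le e^{|a_B|^2/2}/\mu(B).$$
Hence $\sum_i\|P\chi_i\|^2=\sum_B\mu(B)|a_B|^2\le2\sum_B\mu(B)\log(1/\mu(B))\le2\log m$. ∎

Give each edge weight $\beta2^{-n-1}$, where $0<\beta<\lambda$. Then $\prod_{i\in S}\chi_i$ has eigenvalue $\beta|S|$. Since $\|\underline R\|\le1$, any coarse-graining satisfies
$$\frac1{1+\beta}=\langle\chi_i,R\chi_i\rangle\le d(G,\underline G)+\|P\chi_i\|^2.$$
Summing over $i$ gives
$$\log m_G(\lambda)\ge\frac n2\Big(\frac1{1+\beta}-\frac1{1+\lambda}\Big).\tag{4}$$

*Proof of Theorem 3.1(b).* We may assume $N^{1/j}\ge2$. Take $\beta=\Lambda/(j+1)<\lambda$ and $n=\lfloor N^{1/j}\rfloor-1$. Then $N_G(\Lambda)=\sum_{k\le j}\binom nk\le(n+1)^j\le N$, and (4) applies. ∎

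*Proof of necessity in Theorem 3.2.* Suppose $\Lambda_N/\log N\to0$ along a subsequence. Fix $a>0$, and take $\beta=\lambda/2$ and $n=\lceil a\log N\rceil$. Along the subsequence, eigenvalues below $\Lambda_N$ correspond to sets of size $o(n)$. There are $e^{o(n)}$ of them, which is eventually at most $N$. By (4), $\mathfrak m(N,\Lambda_N,\lambda)\ge N^{c(\lambda)a}$ with $c(\lambda)>0$. Since $a$ is arbitrary, no polynomial bound holds. ∎

### A.3 Proof of Theorem 3.1(c)

Take $n\ge2$ nodes of weight $1/n$ and an injective signal $\varphi$ with mean zero and $|\varphi|\le1$. Set $W_{xy}=\lambda n^{-2}(1+\varphi(x)\varphi(y))\ge0$. Then
$$\Delta f=\lambda\big(f-\langle\mathbf 1,f\rangle\mathbf 1-\langle\varphi,f\rangle\varphi\big).$$
The eigenvalues of $\mathbf 1$ and $\varphi$ are below $\lambda$, and all others equal $\lambda$. So $N_G(\Lambda)\le2$.

If distinct nodes $x,y$ share a cell, then $f=\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}}$ has $J^\downarrow f=0$. Since $\langle f,\varphi\rangle\ne0$, it also has $\langle f,Rf\rangle>\|f\|^2/(1+\lambda)$. Hence $m_G(\lambda)=n$, and $n$ is arbitrary. ∎

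## Appendix B: Proof of Theorem 3.3

### B.1 Lifting a Feature Matrix

As in Lee et al. (2012), we separate the lengths and directions of feature vectors. Since the lengths may range over arbitrarily many scales, we build them into the lift through a Gaussian kernel.

Fix $\kappa>0$. For a feature matrix $X$, put $r_x=|X(x)|$. On the nodes with $r_x>0$, define
$$c_{xy}=\frac{X(x)\cdot X(y)}{r_xr_y},\qquad g_{xy}=\exp\Big(-\frac\kappa2\log^2\frac{r_x}{r_y}\Big).$$
Both matrices are positive semidefinite with unit diagonal. By the Schur product theorem, there are unit vectors $u_x$ in a Euclidean space with $u_x\cdot u_y=c_{xy}g_{xy}$. The *lift* of $X$ is
$$\widehat X(x)=r_x\,u_x^{\otimes j},$$
with $\widehat X(x)=0$ if $r_x=0$. It satisfies $\|\widehat X\|=\|X\|$.

**Lemma B.1.** $\langle\widehat X,\Delta\widehat X\rangle\le j(1+\kappa)\langle X,\Delta X\rangle$.

*Proof.* Since $\langle X,\Delta X\rangle=\frac12\sum_{x,y}W_{xy}|X(x)-X(y)|^2$, it suffices to compare the terms for each pair $x,y$. The case $r_xr_y=0$ is immediate. Otherwise, the inequalities $1-e^{-s}\le s$ and $s^2\le4\sinh^2(s/2)$ give
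$$2r_xr_y(1-g_{xy})\le\kappa(r_x-r_y)^2.\tag{5}$$
For $|c|\le1$ and $0\le g\le1$ we have $1-(cg)^j\le j(1-cg)\le j(1-c)+j(1-g)$. Therefore
$$\begin{aligned}|\widehat X(x)-\widehat X(y)|^2&=(r_x-r_y)^2+2r_xr_y\big(1-(c_{xy}g_{xy})^j\big)\\&\le(1+j\kappa)(r_x-r_y)^2+2jr_xr_y(1-c_{xy})\\&\le j(1+\kappa)|X(x)-X(y)|^2.\qquad∎\end{aligned}$$

### B.2 Capturing a Fixed Fraction

For $0<\gamma\le1$ and $N\ge1$, set
$$K=\Big(\frac{16N}{\gamma^4}\Big)^{1/j},\qquad b=\max\Big\{\frac{\gamma^2}{32j^2},\frac1{8K}\Big\}.\tag{6}$$
The first term in $b$ serves for fixed $j$, and the second for $j$ of order $\log N$. The next proof uses an exponential tilt, in the spirit of mean-field decompositions of measures (Eldan, 2018).

**Lemma B.2.** Let $S$ be a space of $j$-tensors of dimension at most $N$, with orthogonal projection $\Pi_S$. Let $(u_x)_{x\in U}$ be finitely many unit vectors with $|\Pi_Su_x^{\otimes j}|\ge\gamma$. For every probability measure $\nu$ on $U$ there is $y\in U$ such that
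$$\nu\{x:u_x\cdot u_y\ge b\}\ge b\,e^{-25jK}.$$

*Proof.* Put $\rho=25jK$ and $\psi(\xi)=\log\sum_x\nu_xe^{\xi\cdot u_x}$. Since $\psi(\xi)\le|\xi|$, the function $\psi(\xi)-|\xi|^2/(2\rho)$ has a global maximizer $\xi$. Define the probability measure
$$\nu'_x=\nu_xe^{\xi\cdot u_x-\psi(\xi)}.$$
Let $u=u_x$ with $x$ drawn from $\nu'$, and set $a=\mathbb Eu$ and $z=u-a$. Primes on random vectors denote independent copies.

The first-order condition gives $\xi=\rho a$, so $|\xi|\le\rho$. Comparison with the origin gives $\psi(\xi)\ge0$. Hence
$$\nu'\le e^\rho\nu.\tag{7}$$

Global maximality also gives, for every vector $h$,
$$\mathbb Ee^{h\cdot z}=e^{\psi(\xi+h)-\psi(\xi)-h\cdot a}\le e^{|h|^2/(2\rho)}.$$
For unit $h$, apply $t^{2j}\le(2j)!\,s^{-2j}\cosh(st)$ with $t=h\cdot z$ and $s^2=2j\rho$. This bounds $\mathbb E(h\cdot z)^{2j}$ by $(2ej/\rho)^j$. By homogeneity,
$$\mathbb E(h\cdot z)^{2j}\le\Big(\frac{6|h|^2}{25K}\Big)^j\qquad\text{for all }h.\tag{8}$$

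For any finitely supported random tensor $Y$, Cauchy–Schwarz in the Hilbert–Schmidt inner product gives
$$\big(\mathbb E|\Pi_SY|^2\big)^2=\big(\operatorname{tr}(\Pi_S\,\mathbb EYY^{\mathsf T})\big)^2\le N\,\mathbb E(Y\cdot Y')^2.\tag{9}$$

We now bound $|a|$ from below in two ways. Suppose first that $|a|\le\gamma/(4j)$. Then
$$|z^{\otimes j}-u^{\otimes j}|\le(1+|a|)^j-1\le\gamma/2,$$
so $|\Pi_Sz^{\otimes j}|\ge\gamma/2$. Apply (9) to $Y=z^{\otimes j}$, and then (8) with $h=z'$, noting $|z'|\le2$. This gives the contradiction
$$\frac{\gamma^4}{16}\le N\Big(\frac{24}{25K}\Big)^j<\frac{\gamma^4}{16}.$$
Thus $|a|>\gamma/(4j)$.

Next apply (9) to $Y=u^{\otimes j}$. Writing $u\cdot u'=a\cdot u'+z\cdot u'$ and using Minkowski's inequality and (8), we find
$$K^{-1/2}\le\big(\mathbb E(u\cdot u')^{2j}\big)^{1/(2j)}\le|a|+\tfrac12K^{-1/2}.$$

Together, the two bounds give $\mathbb E\,u\cdot u'=|a|^2\ge2b$. Some $y\in U$ therefore has $\mathbb E\,u\cdot u_y\ge2b$. As $u\cdot u_y\le1$, the event $u\cdot u_y\ge b$ has $\nu'$-probability at least $b$. The claim follows from (7). ∎

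**Lemma B.3.** Let $\|X\|=1$, and let $\Pi$ be the orthogonal projection onto a space of scalar signals of dimension at most $N$. If $\|\Pi\widehat X\|^2\ge2\gamma^2$, then some partition into at most $e^{28jK}$ cells satisfies
$$\|PX\|\ge\tau:=\tfrac12\gamma b\,e^{-t},\qquad\text{where } t=\sqrt{2\kappa^{-1}\log(1/b)}.$$

*Proof.* The values of $\Pi\widehat X$ span a space $S$ of dimension at most $N$. The projection $\Pi_S$ acts on values and commutes with $\Pi$, so $\Pi\widehat X=\Pi\,\Pi_S\widehat X$. For the probability measure $\nu_x=\mu_xr_x^2$ we obtain
$$\sum_{x:\,r_x>0}\nu_x|\Pi_Su_x^{\otimes j}|^2=\|\Pi_S\widehat X\|^2\ge2\gamma^2.$$
Hence the set $U=\{x:r_x>0,\ |\Pi_Su_x^{\otimes j}|\ge\gamma\}$ has $\nu(U)\ge\gamma^2$.

Apply Lemma B.2 to the normalized restriction of $\nu$ to $U$. Remove the resulting set as a cell, and repeat on the remainder. Each step removes at least a fraction $be^{-25jK}$ of the remaining mass. After at most $\lceil e^{25jK}/b\rceil$ steps, the removed cells have total $\nu$-mass at least $\gamma^2/2$. Put all other nodes into one further cell. Since $K\ge1$, the number of cells is at most $8Ke^{25jK}+2\le e^{28jK}$.

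Let $B$ be a removed cell with centre $y$. For $x\in B$ we have $c_{xy}g_{xy}\ge b$, so both $c_{xy}\ge b$ and $g_{xy}\ge b$. The latter says $|\log(r_x/r_y)|\le t$. Projecting onto the direction of $X(y)$, we see that $B$ contributes to $\|PX\|^2$ the amount
$$\frac{\big|\sum_{x\in B}\mu_xX(x)\big|^2}{\mu(B)}\ge b^2\frac{\big(\sum_{x\in B}\mu_xr_x\big)^2}{\mu(B)}\ge b^2\frac{\min_Br}{\max_Br}\,\nu(B)\ge b^2e^{-2t}\nu(B).$$
Summing over the removed cells proves the claim. ∎

Note that $\tau$ is increasing in $b$.

### B.3 Amplification by Resolvent Filters

The next lemma combines duality, a spectral filter and Maurey's sampling argument (Pisier, 1981).

**Lemma B.4.** Let $0<\lambda<\lambda'$ and $\tau,\eta\in(0,1]$. There is an integer $n=n(\lambda,\lambda',\tau,\eta)$ such that the following holds on every graph. Suppose each feature matrix $Y$ with columns in $E_{\lambda'}$ admits a partition into at most $m$ cells with $\|PY\|\ge\tau\|Y\|$. Then each $X$ with columns in $E_\lambda$ admits a partition into at most $m^n$ cells with $\|X-PX\|\le\eta\|X\|$.

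*Proof.* Let $X$ have $F$ columns and norm one. Let $\mathcal H$ be the compact set of maps $H:\mathcal G\to\mathbb R^F$ that take at most $m$ values and satisfy $\|H\|\le1$. Let $\Pi'$ be the orthogonal projection onto $E_{\lambda'}$. For non-zero $Y\in E_{\lambda'}^F$, the choice $H=PY/\|PY\|$ shows that
$$\max_{H\in\mathcal H}\langle Y,\Pi'H\rangle\ge\tau\|Y\|.$$
By the separation theorem, $\Pi'(\operatorname{conv}\mathcal H)$ contains the ball of radius $\tau$ in $E_{\lambda'}^F$. There is thus a finitely supported random $H\in\mathcal H$ such that $V=\tau^{-1}\mathbb EH$ satisfies
$$V=X+(I-\Pi')V,\qquad\|V\|\le1/\tau.$$

By the Weierstrass theorem, choose a polynomial $p(s)=\sum_kp_ks^k$ with
$$|p-1|\le\eta/4\ \text{ on }\big[\tfrac1{1+\lambda},1\big],\qquad|p|\le\eta\tau/4\ \text{ on }\big[0,\tfrac1{1+\lambda'}\big].$$
It depends only on $\lambda,\lambda',\tau,\eta$. The spectral theorem gives $\|p(R)V-X\|\le\eta/2$.

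Put $L=\sum_k|p_k|$. Independently of $H$, draw $k$ with probability $|p_k|/L$, and then draw for each node $x$ a node $y_x$ from row $x$ of the stochastic matrix $R^k$. Define
$$Z(x)=\operatorname{sign}(p_k)\,\frac L\tau\,H(y_x).$$
Every realization of $Z$ takes at most $m$ values, and $\mathbb EZ=p(R)V$. Since $\sum_x\mu_x(R^k)_{xy}=\mu_y$, we also have $\mathbb E\|Z\|^2\le L^2/\tau^2$.

Let $\overline Z$ be the average of $n=\lceil4L^2/(\tau\eta)^2\rceil$ independent copies of $Z$. Then $\mathbb E\|\overline Z-p(R)V\|^2\le\eta^2/4$, so some realization satisfies $\|X-\overline Z\|\le\eta$. Its level sets form a partition into at most $m^n$ cells, for which $\|X-PX\|\le\|X-\overline Z\|$. ∎

### B.4 One Partition for All Signals

Taking common refinements would multiply the numbers of cells. We instead let different nodes follow different partitions, using the Shapley–Folkman argument (Starr, 1969).

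**Lemma B.5.** Let $E$ be a space of scalar signals of dimension $k\ge1$. Suppose each $X$ with columns in $E$ admits a partition into at most $m$ cells with $\|X-PX\|\le\eta\|X\|$. Then a single partition into at most $3k^2m$ cells satisfies $\|f-Pf\|\le\eta\|f\|$ for all $f\in E$.

*Proof.* For each partition into at most $m$ cells, let $Q_P$ be the quadratic form $f\mapsto\|f-Pf\|^2$ on $E$. Let $\Sigma$ be a positive semidefinite operator of trace one on $E$, with orthonormal eigenvectors $f_i$ and eigenvalues $\sigma_i$. The hypothesis for $X=(\sqrt{\sigma_i}f_i)_i$ gives a partition with $\operatorname{tr}(\Sigma Q_P)\le\eta^2$. By the minimax theorem, some convex combination $Q=\sum_i\alpha_iQ_{P_i}$ therefore satisfies $Q(f)\le\eta^2\|f\|^2$ on $E$.

Quadratic forms on $E$ form a space of dimension $q=k(k+1)/2$. By Carathéodory's theorem, we may assume that at most $q+1$ partitions occur in $Q$.

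Put $Q_{x,i}(f)=\mu_x(f(x)-P_if(x))^2$, and consider the polytope
$$t_{x,i}\ge0,\qquad\sum_it_{x,i}=1\ \ (x\in\mathcal G),\qquad\sum_{x,i}t_{x,i}Q_{x,i}=Q.$$
It contains the point $t_{x,i}=\alpha_i$. There are $|\mathcal G|+q$ equations, so a vertex has at most $|\mathcal G|+q$ non-zero coordinates. At such a vertex, all but at most $q$ nodes $x$ have an index $i(x)$ with $t_{x,i(x)}=1$.

Make each exceptional node a singleton. Group the other nodes by the index $i(x)$ together with their cell in the partition with that index. This gives at most $(q+1)m+q\le3k^2m$ cells.

For $f\in E$, let $h(x)=f(x)$ at exceptional nodes and $h(x)=P_{i(x)}f(x)$ elsewhere. Then $h$ is constant on the new cells, and
$$\|f-Pf\|^2\le\|f-h\|^2\le\sum_{x,i}t_{x,i}Q_{x,i}(f)=Q(f)\le\eta^2\|f\|^2.\qquad∎$$

### B.5 Completing the Proof

Choose $\lambda'>\lambda$, $\kappa>0$ and $\gamma\in(0,1]$ with
$$2\gamma^2\le1-j(1+\kappa)\lambda'/\Lambda.\tag{10}$$
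This is possible because $\Lambda>j\lambda$. Let $\Pi$ project onto the eigenvectors with eigenvalues below $\Lambda$. If $Y$ has norm one and columns in $E_{\lambda'}$, Lemma B.1 gives
$$\Lambda\|(I-\Pi)\widehat Y\|^2\le\langle\widehat Y,\Delta\widehat Y\rangle\le j(1+\kappa)\lambda'.$$
Hence $\|\Pi\widehat Y\|^2\ge2\gamma^2$. Now apply Lemmas B.3, B.4 and B.5 in turn, noting that $\dim E_\lambda\le N$. We obtain a partition that satisfies (2) and has at most
$$3N^2\exp\big(28jK\cdot n(\lambda,\lambda',\tau_0,\eta)\big)\tag{11}$$
cells, where $\tau_0$ is any positive lower bound for the number $\tau$ of Lemma B.3.

Since $b\ge\gamma^2/(32j^2)$, we may choose $\tau_0$ independently of $N$. Moreover $K=O(N^{1/j})$ and $\log N\le jN^{1/j}$. The logarithm of (11) is thus at most $CN^{1/j}$. ∎

## Appendix C: Coarse Edge Weights and Upper Bounds

*Proof of Lemma 3.4.* We combine the Yosida approximation with the standard Galerkin error identity. Put
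$$\Delta_\eta=\eta^{-1}\big(I-(I+\eta\Delta)^{-1}\big),\qquad R_\eta=(I+\Delta_\eta)^{-1}.$$
Since $(I+\eta\Delta)^{-1}\mathbf 1=\mathbf 1$, the Laplacian of the weights (3) is $\underline\Delta=J^\downarrow\Delta_\eta J^\uparrow$. We have $0\preceq\Delta_\eta\preceq\eta^{-1}I$. We also have $0\preceq R_\eta-R\preceq\eta I$, because for $s\ge0$,
$$\frac{1+\eta s}{1+s+\eta s}-\frac1{1+s}=\frac{\eta s^2}{(1+s)(1+s+\eta s)}\in[0,\eta].$$

Let $T=R_\eta-J^\uparrow\underline RJ^\downarrow$. Completing the square gives
$$\langle f,Tf\rangle=\min_v\big\langle R_\eta f-J^\uparrow v,\ (I+\Delta_\eta)(R_\eta f-J^\uparrow v)\big\rangle,$$
so $T\succeq0$.

For $f\in E_\lambda$, also $R_\eta f\in E_\lambda$. The choice $v=J^\downarrow R_\eta f$ and (2) then give
$$\langle f,Tf\rangle\le(1+\eta^{-1})\eta^2\|f\|^2\le2\eta\|f\|^2.$$
For $f\perp E_\lambda$, the choice $v=0$ gives $\langle f,Tf\rangle\le(\frac1{1+\lambda}+\eta)\|f\|^2$.

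Split a general $f$ into these two components. The triangle inequality for $\|T^{1/2}f\|$ and Cauchy–Schwarz yield $\|T\|\le\frac1{1+\lambda}+3\eta$. Finally,
$$R-J^\uparrow\underline RJ^\downarrow=T-(R_\eta-R)$$
is a difference of positive semidefinite operators, so its norm is at most $\max\{\|T\|,\eta\}$. ∎

*Proof of Theorem 3.1(a).* Choose $\lambda_1\in(\lambda,\Lambda/j)$ and put
$$\eta=\frac13\Big(\frac1{1+\lambda}-\frac1{1+\lambda_1}\Big).\tag{12}$$
Apply Theorem 3.3 and Lemma 3.4 with $\lambda_1$ in place of $\lambda$. ∎

*Proof of sufficiency in Theorem 3.2.* Suppose $\Lambda_N\ge a\log N$ for some $a>0$ and all large $N$. Take
$$\lambda_1=2\lambda,\quad\lambda'=3\lambda,\quad\kappa=1,\quad\gamma=\tfrac12,\quad j=\Big\lfloor\frac{a\log N}{12\lambda}\Big\rfloor,$$
and define $\eta$ by (12). For large $N$ we have $j\ge1$, condition (10) holds with $\Lambda=\Lambda_N$, and $K=(256N)^{1/j}$ is bounded. Since $b\ge1/(8K)$, we may again choose $\tau_0$ independently of $N$. The bound (11), with $\lambda_1$ in place of $\lambda$, is then $3N^2e^{O(\log N)}$. Lemma 3.4 supplies the edge weights. ∎

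## Appendix D: Proof of Corollary 4.1

Take the coarse-graining from Theorem 3.1(a). Write $d=d(G,\underline G)$ and $\widetilde R=J^\uparrow\underline RJ^\downarrow$. For $k\ge1$ we have $\widetilde R^k=J^\uparrow\underline R^kJ^\downarrow$. Moreover, $J^\uparrow$ preserves constants and commutes with ReLU. Hence $J^\uparrow\underline\Phi(J^\downarrow X)$ is the output of the network on $G$ with $R$ replaced by $\widetilde R$.

Both operators are contractions, so $\|R^k-\widetilde R^k\|\le kd$. Let $w_\ell=\sum_kk\|\Theta_k^\ell\|$, and let $e_\ell$ be the distance between the two computations after layer $\ell$. Then $e_0=0$ and
$$e_\ell\le w_\ell\big(e_{\ell-1}+d\,\|X^{\ell-1}\|\big),\qquad\|X^\ell\|\le w_\ell\|X^{\ell-1}\|+|b^\ell|\sqrt{\mu(\mathcal G)}.$$
Induction on $\ell$, together with $d\le1/(1+\lambda)$, proves the claim. ∎

## Appendix E: Proof of Theorem 4.3

**Upper bound:** The operator $I-A^2$ is the Laplacian for the edge weights $\mu_x(A^2)_{xy}$. We apply Appendix B to this Laplacian. Choose $0<\varepsilon_2<\varepsilon_1<\varepsilon$ and $0<\kappa<\varepsilon_2^2$ such that
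$$2\gamma^2:=(\varepsilon_2^2-\kappa)^j-\delta^2>0,$$
and put $\lambda=1-\varepsilon_1^2$ and $\lambda'=1-\varepsilon_2^2$.

Let $X$ have norm one and columns in $E_{\lambda'}$. The weights $\omega_{xy}=\mu_x(A^2)_{xy}r_xr_y$ have total mass at most one, and
$$\sum_{x,y}\omega_{xy}c_{xy}=\langle X,A^2X\rangle\ge\varepsilon_2^2.$$
By (5) and $(r_x-r_y)^2\le r_x^2+r_y^2$, we have $\sum\omega_{xy}(1-g_{xy})\le\kappa$. Hence $\sum\omega_{xy}c_{xy}g_{xy}\ge\varepsilon_2^2-\kappa$.

For our values of $j$, the function $s\mapsto s^j$ is convex on $\mathbb R$. Jensen's inequality, with the missing mass placed at zero, gives
$$\langle\widehat X,A^2\widehat X\rangle=\sum_{x,y}\omega_{xy}(c_{xy}g_{xy})^j\ge(\varepsilon_2^2-\kappa)^j.$$
Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalues outside $[-\delta,\delta]$. The left side is at most $\|\Pi\widehat X\|^2+\delta^2$, so $\|\Pi\widehat X\|^2\ge2\gamma^2$.

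Since $\varepsilon_1>\delta$, we have $\dim E_\lambda\le N$. As in Section B.5, Lemmas B.3–B.5 yield a partition into at most $\exp(CN^{1/j})$ cells that satisfies (2) with $\eta=\varepsilon-\varepsilon_1$. The contraction $A$ preserves $E_\lambda$ and has norm at most $\varepsilon_1$ on its orthogonal complement. Hence $\|(I-P)A\|\le\eta+\varepsilon_1=\varepsilon$. By self-adjointness,
$$\|A-PAP\|\le\|A-PA\|+\|A-AP\|\le2\varepsilon.$$

**Lower bound:** Choose $\alpha$ with $\varepsilon<\alpha<\delta^{1/(j+1)}$. On $\{\pm1\}^n$ with uniform node weights, take
$$A_{xy}=\prod_i\frac{1+\alpha x_iy_i}2.$$
Its eigenvalues are $\alpha^{|S|}$ for $S\subseteq\{1,\dots,n\}$, and at most $(n+1)^j$ of them exceed $\delta$. If $\|A-PA\|\le\varepsilon$, testing on $\chi_i$ gives $\|P\chi_i\|^2\ge1-\varepsilon^2/\alpha^2$. By Lemma A.1, the number $m$ of cells satisfies
$$\log m\ge\frac n2\Big(1-\frac{\varepsilon^2}{\alpha^2}\Big).$$
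Taking $n=\lfloor N^{1/j}\rfloor-1$ finishes the proof. ∎
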